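# Sharp error rates of adaptive significance thresholds in massive multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng (2006) proposed a data-driven significance threshold for $m$ simultaneous tests and bounded its erroneous rejection ratio (ERR) under positive orthant dependence. When the alternative P values have average cdf of order $t^\xi$ near zero, that bound vanishes for $\xi<1/3$, and the case $\xi\ge1/3$ was left open. This paper finds the exact order of the worst-case ERR for every $\xi\in(0,1)$ and every degree of dependence. Dependence is measured by an index $D\in[1,m]$, which for Gaussian data is at most the largest eigenvalue of the correlation matrix. ERR vanishes uniformly over the admissible plug-in estimators if and only if $\xi<b$ or $D\log m=o(m^{1-\xi^2})$, where $b>0.4578$ is explicit. Under moderate dependence the leading constant is also found. For the false discovery rate the corresponding condition is $D=o(m^{1-\xi})$. Finally, under the original assumptions, Cheng's own estimator computed from the empirical quantile function can have ERR tending to one for every $\xi>1/2$.

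## 1. Introduction

In exploratory studies with many tests, the P value cutoff is often chosen from the P values themselves. Cheng [5] derived such a cutoff from an adaptive profile information criterion. He assessed it by the erroneous rejection ratio (ERR), a ratio-of-expectations counterpart of the false discovery rate (FDR) of Benjamini and Hochberg [1].

Suppose the average cdf of the alternative P values behaves like $t^\xi$ near zero. Theorem 4.1 of [5] shows that ERR vanishes for every $\xi<1$ when the threshold uses population parameters. The threshold used in practice has estimated parameters. For it, Theorem 4.2 of [5] gives a vanishing bound only when $\xi<1/3$. The remaining range, and a sharp form of the bound, are posed there as open problems.

Data-dependent thresholds have been studied in several ways. Genovese and Wasserman [8], Storey *et al.* [15] and Neuvial [12] use empirical process limits under independence or weak dependence, chiefly for thresholds that stay away from zero. Katsevich and Ramdas [10] and Blanchard *et al.* [3] give high-probability bounds on the false discovery proportion, simultaneously over thresholds. Finner *et al.* [7] and, recently, Lei [11], Shang and Guo [14] and Wei [17] analyze the Benjamini–Hochberg procedure under dependence. Nie and Wu [13] show that controlling FDR and controlling a ratio of expectations need not be asymptotically equivalent. These results do not determine the ERR considered here, and we know of no later improvement of Theorem 4.2 of [5]. In part of the range treated below, ERR vanishes although the false discovery proportion equals one with probability bounded away from zero.

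The main aim of this paper is to replace Theorem 4.2 of [5] by matching upper and lower bounds, valid for all $\xi<1$ and all degrees of dependence. With no dependence assumption, the exponent $1/3$ improves to $0.4578\ldots$. Beyond that exponent there is a sharp transition in the amount of dependence allowed. A second aim is to show that the assumptions of [5] cannot suffice for all $\xi<1$, even for the estimator proposed there.

Section 2 describes the error measurements, the threshold and the assumptions. Section 3 contains the main results. Section 4 treats FDR, individual thresholds and the case where all null hypotheses are true. Section 5 concludes, and the proofs are in the Appendix.

**Notation.** $I(\cdot)$ is an indicator and $z_+:=\max\{z,0\}$. We write $a_m\simeq b_m$ if $a_m/b_m\to1$, $a_m\gtrsim b_m$ if $b_m=O(a_m)$, and $a_m\asymp b_m$ if each is of the order of the other. The positive constants $c,C$ may change between occurrences and depend only on their subscripts.

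## 2. Error measurements and the adaptive threshold

### 2.1. ERR and FDR at a random threshold

Of the P values $P_1,\dots,P_m$, $m_0$ belong to true null hypotheses and are $U(0,1)$. The other $m_1=m-m_0$ have continuous cdf's $F_i(t)\ge t$ on $[0,1]$, with $F_i(0)=0$ and average $H_m$. Put $\pi_0:=m_0/m$ and $F_m(t):=\pi_0t+(1-\pi_0)H_m(t)$. Except in Proposition 4.3, we assume $m_0,m_1\ge1$.

Let $V(t)$ and $S(t)$ count the null and alternative P values in $[0,t]$, and let $R:=V+S$. For a random threshold $T$ define

$$pERR(T):=\frac{E[V(T)]}{E[R(T)]},\qquad ERR(T):=pERR(T)\Pr(R(T)>0),$$

and $FDR(T):=E[V(T)/\max\{R(T),1\}]$. It is convenient to work with $\rho(T):=E[V(T)]/E[S(T)]$, for which

$$ERR(T)\le pERR(T)=\frac{\rho(T)}{1+\rho(T)}.\tag{2.1}$$

### 2.2. The data-driven threshold and its range

For a fixed $\alpha_0\in(0,1]$, the threshold of [5] is $\widehat\alpha:=A(\widehat\pi_0,\widehat\gamma)\,m^{-B(\widehat\pi_0,\widehat\gamma)}$, where

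$$A(x,y):=\frac{\alpha_0y}{4^{1/3}x}\left[\frac{(y+1)^{1+1/y}}{xy}\right]^{y/(2y+1)},\qquad B(x,y):=\frac{y+2x^2}{2y+1}.$$

Write $ERR^*:=ERR(\widehat\alpha)$.

The estimates come from a function $\widehat Q$, either the empirical quantile function $\widetilde Q_m$ of the P values or a smoothed version. Let $\tau$ maximize $(t-\widehat Q(t))_+$. The *convex backbone* equals $at^\gamma+dt$ on $[0,\tau]$, with $\gamma\ge1$, $a\ge0$ and $0\le d\le1$. On $[\tau,1]$ it is the chord from $(\tau,\widehat Q(\tau))$ to $(1,1)$, whose slope we call $\sigma$. The pieces must join smoothly:

$$a\tau^\gamma+d\tau=\widehat Q(\tau)=1-\sigma(1-\tau),\qquad a\gamma\tau^{\gamma-1}+d=\sigma.\tag{2.2}$$

Then $\widehat\pi_0:=1/\sigma$, and $\widehat\gamma$ minimizes the $L^1$ distance from the backbone to $\widehat Q$, with $\widehat\gamma=\infty$ allowed. Both estimates are 1 if $\tau=0$.

To keep $A$ bounded, [5] asks for $\widehat\gamma$ bounded and $\widehat\pi_0$ bounded away from zero. We therefore fix $\bar\gamma>1$ and replace the estimates by $\max\{\widehat\pi_0,1/\bar\gamma\}$ and $\min\{\widehat\gamma,\bar\gamma\}$. If the fit is undefined, both are set to 1.

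The analysis in [5] uses $1/3\le B\le1$, but (2.2) gives more. Define

$$K:=\{(x,y):1\le y\le\bar\gamma,\ 1/y\le x\le1\},\qquad \beta(z):=B(z,1/z)=\frac{1+2z^3}{2+z}.$$

Let $z_*=0.27623\ldots$ be the positive root of $4z^3+12z^2=1$, and put

$$z_0:=\max\{z_*,1/\bar\gamma\},\qquad b:=\beta(z_0),\qquad\bar b:=\beta(1/\bar\gamma).$$

**Lemma 2.1.** (a) *Every feasible backbone has $1/\gamma\le1/\sigma\le1$. Hence $(\widehat\pi_0,\widehat\gamma)\in K$.*

(b) *The image of $K$ under $Am^{-B}$ is an interval $[l_m,u_m]$, with $l_m=\alpha_0/m$ and $u_m\simeq A(z_0,1/z_0)m^{-b}$. Moreover $1>b\ge\beta(z_*)=0.45784\ldots$.*

*Proof.* See Appendix. □

We call any estimator with values in $K$ *admissible*, and use the notation $\widehat\alpha$ and $ERR^*$ for it as well.

### 2.3. Power and dependence

Cheng assumes *asymptotic stability*: near zero, $H_m$ and the upper envelope of the marginal cdf's are equivalent to power functions, with coefficients and exponents bounded away from zero and infinity. We need only

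$$H_m(t)\ge\psi t^\xi\quad\text{for }t\in[l,u],\tag{2.3}$$

where $[l,u]$ contains the threshold. If $H_m(t)\simeq\psi_mt^{\xi_m}$ uniformly in $m$, as used in [5], with $\psi_m\ge\psi_*$ and $\xi_m\le\xi$, then (2.3) holds on $[l_m,u_m]$ for any $\psi<\psi_*$ and large $m$.

Cheng also assumes *positive orthant dependence*, meaning $\Pr(\min_iP_i>\alpha)\ge\prod_i\Pr(P_i>\alpha)$ for all $\alpha$. We use the following measurement instead.

**Definition 2.1.** The P values have *dependence index at most $D$*, where $D\ge1$, if for all bounded measurable $f_i\ge0$

$$E\prod_{i=1}^mf_i(P_i)\le\prod_{i=1}^m\left(E[f_i(P_i)^D]\right)^{1/D}.\tag{2.4}$$

This is a generalized Hölder inequality of the kind studied by Finner [6]. It remains true when $D$ is increased.

**Example 2.1.** Hölder's inequality gives (2.4) with $D=m$ for every joint distribution. Applied within blocks, it gives (2.4) for independent blocks of size at most $D$. Applied across groups, it gives (2.4) when the tests split into $D$ groups, each consisting of independent tests.

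**Example 2.2.** Chen, Dafnis and Paouris [4, Theorem 1(i)] prove the following. If $X_1,\dots,X_m$ are centered, jointly Gaussian vectors whose joint covariance matrix is at most $D$ times its block diagonal part, in the positive semidefinite order, then $E\prod f_i(X_i)\le\prod(E[f_i(X_i)^D])^{1/D}$ for measurable $f_i\ge0$.

Suppose $m$ genes are measured on independent Gaussian subjects, and each subject's gene correlation matrix has largest eigenvalue at most $D$. Take $X_i$ to be the centered data on gene $i$. Then (2.4) holds for any tests computed gene by gene, including $t$ tests and ANOVA $F$ tests, whatever the signs of the correlations.

## 3. ERR of data-driven thresholds

### 3.1. A bound for finite $m$

**Theorem 3.1.** *Let $0<l\le u\le1$, $0<\xi\le1$ and $\psi>0$. Assume (2.3) and dependence index at most $D$. Then every random variable $T$ with values in $[l,u]$ satisfies*

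$$\rho(T)\le\frac{\pi_0}{(1-\pi_0)\psi}\min\left\{\frac u{l^\xi},\ C_\xi\left[u^{1-\xi}+\left(\frac D{m_0l^{\xi^2}}\right)^{\frac1{1+\xi}}+\left(\frac{D\log(1/l)}{m_1\psi l^{\xi^2}}\right)^{\frac1\xi}\right]\right\}.$$

*Proof.* See Appendix. □

The first term in the brackets is the error of the fixed threshold $u$. The second arises because $T$ may rise when a cluster of small null P values appears. The third arises because $T$ may rise when small alternative P values happen to be absent.

The proof of Theorem 4.2 in [5] conditions on $\widehat\alpha$ and uses $E[V(\widehat\alpha)\mid\widehat\alpha]=m_0\widehat\alpha$. This identity holds for a threshold independent of the P values, but not in general. Theorem 3.1 allows any dependence between $T$ and the P values.

### 3.2. The exact asymptotic order

Fix $\xi\in(0,1)$ and $\psi\in(0,1]$. Let $\pi_0$ stay bounded away from 0 and 1, and let $1\le D_m\le m$ be any sequence. Define $W_m$ as the supremum of $ERR^*$ over all admissible estimators and all joint distributions that satisfy (2.3) on $[l_m,u_m]$ and have dependence index at most $D_m$.

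**Theorem 3.2.** *Put $x_m:=D_m/m^{1-\xi^2}$. As $m\to\infty$, the following hold.*

(a) $$W_m\asymp\min\left\{1,\ m^{\xi-b},\ m^{-(1-\xi)b}+x_m^{1/(1+\xi)}+(x_m\log m)^{1/\xi}\right\}.\tag{3.1}$$

(b) *$W_m\to0$ if and only if $\xi<b$ or $x_m\log m\to0$. If $\xi>b$ and $x_m\log m\to\infty$, then $W_m\to1$.*

(c) *If $D_m=o(m^{(1-b)(1-\xi^2)})$, then*

$$W_m\simeq\frac{\pi_0}{1-\pi_0}\,\psi^{-1}u_m^{1-\xi}.$$

*The same statements hold for pERR. They also hold if the supremum is restricted to asymptotically stable, positively orthant dependent P values and to estimators symmetric in the P values.*

*Proof.* See Appendix. □

Taking $D_m=m$ shows that $ERR^*=O(m^{\xi-b})$ under arbitrary dependence. This extends the range $\xi<1/3$ of [5] to $\xi<0.4578$. For independent tests, or Gaussian data with bounded largest eigenvalue, $ERR^*$ vanishes for every $\xi<1$.

The expression in (c) is the bound of [5, Theorem 4.1(b)] evaluated at the fixed threshold $u_m$. In that regime, choosing the threshold from the data costs nothing in the worst case, even in the leading constant.

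For $D_m=m^\kappa$, (3.1) reads $W_m\asymp m^{-r}$ with

$$r=\max\left\{0,\ b-\xi,\ \min\left\{(1-\xi)b,\ \frac{1-\xi^2-\kappa}{1+\xi}\right\}\right\}.$$

### 3.3. The estimator by quantile modeling

The lower bounds in Theorem 3.2 use specially constructed estimators. The next theorem shows that the backbone estimator itself can fail.

**Theorem 3.3.** *Let $(\widehat\pi_0,\widehat\gamma)$ be the estimator of Section 2.2 with $\widehat Q=\widetilde Q_m$. Let $\bar b<\xi<1$ and $m_0/m\to\pi\in(0,1/\bar\gamma)$. There is an asymptotically stable, positively orthant dependent model with $ERR^*\to1$, in which the null P values are independent and $H_m$ is a fixed cdf equivalent to a multiple of $t^\xi$ at zero.*

*Proof.* See Appendix. □

Thus, under the assumptions of [5], this estimator has $ERR^*\to0$ when $\xi<b$ and can have $ERR^*\to1$ when $\xi>\bar b$. The two exponents coincide if $\bar\gamma\le3.62$. For every $\bar\gamma\ge2$ they satisfy $0.4578<b\le\bar b\le1/2$.

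## 4. Further error properties

**Theorem 4.1.** *Under the conditions of Theorem 3.1 with $\xi<1$,*

$$FDR(T)\le\frac4{1-\xi}\,\frac{\pi_0}{(1-\pi_0)\psi}\,u^{1-\xi}+C\exp(-cm_1\psi l^\xi/D).$$

*Over the class defining $W_m$, the supremum of $FDR(\widehat\alpha)$ tends to zero if and only if $D_m=o(m^{1-\xi})$.*

*Proof.* See Appendix. □

ERR therefore tolerates more dependence than FDR. For $\xi=1/2$ and $\bar\gamma\ge4$, the respective conditions are $D_m=o(m^{3/4}/\log m)$ and $D_m=o(m^{1/2})$.

For an individual threshold, the formula suggested by the conditioning argument in [5] is asymptotically exact when the threshold is not too small.

**Proposition 4.2.** *Let the dependence index be at most $D_m$, and let $T_m\in[0,1]$ be random with $D_m=o(m_0E[T_m])$. Then $pERR(T_m)\simeq\pi_0E[T_m]/E[F_m(T_m)]$.*

*Proof.* See Appendix. □

When $\pi_0=1$, the bound in Theorem 4.2 of [5] may tend to one. The familiar device of a preliminary global test restores the Bonferroni calibration. Let $\widehat\alpha^\circ:=\widehat\alpha$ if $\min_iP_i\le l_m$, and $\widehat\alpha^\circ:=l_m$ otherwise. This threshold lies in $[l_m,u_m]$, so all the upper bounds above apply to it.

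**Proposition 4.3.** *If $\pi_0=1$, then $ERR(\widehat\alpha^\circ)\le\alpha_0$. Under positive orthant dependence the bound is $1-(1-\alpha_0/m)^m\to1-e^{-\alpha_0}$. If instead (2.3) holds on $[l_m,u_m]$ and the index is at most $D$, then $\Pr(\widehat\alpha^\circ\ne\widehat\alpha)\le\exp(-m_1\psi l_m^\xi/D)$.*

*Proof.* See Appendix. □

## 5. Concluding remarks

For $\xi<b$, the ERR of the adaptive threshold vanishes regardless of dependence. For $b\le\xi<1$, it vanishes uniformly over admissible estimators exactly when the dependence index is $o(m^{1-\xi^2}/\log m)$. Positive orthant dependence changes neither conclusion.

Two questions remain. The leading constant of $W_m$ is not known in general outside the regime of Theorem 3.2(c). Also, Theorem 3.3 concerns the unsmoothed quantile function, and for $\bar\gamma>1/z_*$ it leaves a gap between $b$ and $\bar b<1/2$. The upper bounds cover the spline-smoothed implementation in [5], but its exact critical exponent is not determined here.

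## Appendix

*Proof of Lemma 2.1.* (a) The case $\tau=0$ holds by convention. Otherwise (2.2) and $a,d\ge0$ give

$$1-\sigma(1-\tau)\le\sigma\tau\le\gamma[1-\sigma(1-\tau)].$$

The first inequality says $\sigma\ge1$. The second says $\sigma[\tau+\gamma(1-\tau)]\le\gamma$, so $\sigma\le\gamma$. Truncation preserves $1/\widehat\gamma\le\widehat\pi_0\le1$.

(b) The image is a closed interval because $K$ is compact and connected. On $K$ we have $\beta(1/y)\le B(x,y)\le1$, and $\beta'(z)$ has the sign of $4z^3+12z^2-1$. So $B$ has the unique minimizer $(z_0,1/z_0)$, with value $b\in[\beta(z_*),1)$. Continuity and positivity of $A$ give the formula for $u_m$.

Next,

$$A(x,y)\ge A(1,y)=4^{-1/3}\alpha_0[y(y+1)]^{(y+1)/(2y+1)}\ge\alpha_0.$$

The last step is equivalent to $\log[y(y+1)]\ge\frac{2\log2}3\cdot\frac{2y+1}{y+1}$. Equality holds at $y=1$, and the left side has the larger derivative. Hence the minimum of $Am^{-B}$ is $\alpha_0/m$, attained at $(1,1)$. □

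The next lemma uses two standard devices: Chernoff bounds through Hölder's inequality, as in Janson [9], and geometric grids for ratios of empirical to true cdf's, a subject going back to work such as Wellner [18].

**Lemma A.1.** *Assume (2.4). For a fixed set of tests, let $N(t)$ count their P values in $[0,t]$, and put $\mu(t):=E[N(t)]$.*

(a) *If $y\ge e^2\mu(t)$, then $E(N(t)-y)_+\le\mu(t)e^{1-y/D}$.*

(b) *For $0<\varepsilon<1$ and $y\ge0$,*

$$E\sup_{t:\,\mu(t)\ge y}\big(|N(t)-\mu(t)|-\varepsilon\mu(t)\big)_+\le C_\varepsilon De^{-c_\varepsilon y/D}.$$

(c) *$\Pr\big(N(t)<\mu(t)/4\text{ for some }t\text{ with }\mu(t)\ge y\big)\le Ce^{-cy/D}$.*

*Proof.* Use $f_i(p)=\exp\{\theta I(p\le t)/D\}$ in (2.4) for the chosen tests, and $f_i=1$ for the others. For every real $\theta$,

$$Ee^{\theta N/D}\le\exp\{\mu(e^\theta-1)/D\}.\tag{A.1}$$

(a) The claim is trivial if $y\le D$ or $\mu=0$. Otherwise take $\theta=\log(y/\mu)\ge2$ and use $z_+\le e^{\theta z-1}$ with $z=(N-y)/D$. Since $e\mu/y\le e^{-1}$,

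$$E(N-y)_+\le\frac De\left(\frac{e\mu}y\right)^{y/D}\le\frac{D\mu}ye^{1-y/D}\le\mu e^{1-y/D}.$$

(b) Put $\delta=\varepsilon/3$ and $Z(t)=(|N(t)-\mu(t)|-\delta\mu(t))_+$. With $\theta=\delta/2$ we have $e^{\pm\theta}-1\mp\theta\le\theta^2$ and $z_+\le e^{\theta z}/\theta$. Applying (A.1) to both tails gives

$$E[Z(t)]\le(4D/\delta)\exp\{-\delta^2\mu(t)/(4D)\}.$$

Suppose $y\ge D$. Let $t_j$ be the smallest solution of $\mu(t)=y(1+\delta)^j$, for those $j\ge0$ for which one exists. Append the point 1, where $Z=0$. Between consecutive points, monotonicity gives

$$\frac{1-\delta}{1+\delta}\mu(t)-Z(t_j)\le N(t)\le(1+\delta)^2\mu(t)+Z(t_{j+1}).$$

So the supremum in (b) is at most $\sum_jZ(t_j)$. Since $y(1+\delta)^j/D\ge y/D+j\delta$, the expectations are bounded by a geometric series of the required size.

If $y<D$, the additional range $\mu(t)\le D$ contributes at most $N(t')+D$, where $t'=\max\{t\le1:\mu(t)\le D\}$. Its expectation is at most $2D$, which is absorbed in $C_\varepsilon$.

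(c) On this event the supremum in (b), with $\varepsilon=1/2$, is at least $y/4$. Use Markov's inequality if $y\ge D$, and enlarge $C$ to cover $y<D$. □

*Proof of Theorem 3.1.* Put $h=m_1\psi$. By monotonicity, $E[V(T)]\le m_0u$ and $E[S(T)]\ge hl^\xi$. This gives the first bound.

For the second bound, define

$$w=\left(\frac D{m_0l^{\xi^2}}\right)^{1/(1+\xi)},\qquad\lambda=m_0(2e^2u^{1-\xi}+w),\qquad Y=\sup_{0<t\le u}(V(t)-\lambda t^\xi)_+.$$

Let $t_j=2^{-j}u$ and $y_j=\lambda t_j^\xi/2$ for $j\ge0$, so that $y_j\ge e^2m_0t_j$. For $t\in(t_j/2,t_j]$ we have $V(t)-\lambda t^\xi\le V(t_j)-y_j$. By Lemma A.1(a),

$$E[Y]\le em_0\sum_{j\ge0}t_je^{-y_j/D}\le2em_0\int_0^\infty e^{-\lambda t^\xi/(2D)}dt=C_\xi m_0(D/\lambda)^{1/\xi}\le C_\xi m_0wl^\xi.$$

The last step uses $D/\lambda\le D/(m_0w)=w^\xi l^{\xi^2}$.

With $c$ from Lemma A.1(c), let $t^*=\max\{l,[D\log(1/l)/(ch)]^{1/\xi}\}$. Let $\mathcal B$ be the event that $S(t)<ht^\xi/4$ for some $t\in[t^*,u]$; it is empty if $t^*>u$. By (2.3) and Lemma A.1(c), $\Pr(\mathcal B)\le Cl$.

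If $T>t^*$ and $\mathcal B$ fails, then $V(T)\le\lambda T^\xi+Y$ and $T^\xi\le4S(T)/h$. Hence, on every outcome,

$$V(T)\le V(t^*)+m_0I(\mathcal B)+\frac{4\lambda}hS(T)+Y.$$

Take expectations and divide by $E[S(T)]\ge hl^\xi$:

$$\rho(T)\le\frac{m_0}h\left[\frac{t^*}{l^\xi}+Cl^{1-\xi}+8e^2u^{1-\xi}+(4+C_\xi)w\right].$$

Substituting $t^*$ and using $l\le u$ completes the proof. □

*Proof of Theorem 3.2.* Write $l,u,D,x$ for $l_m,u_m,D_m,x_m$, and take $m$ large. The upper bound in (a) follows from Theorem 3.1, Lemma 2.1 and (2.1).

*Lower bound in* (a). It suffices to show $W_m\gtrsim\min\{1,m^{\xi-b},w\}$ for each of the three summands $w$ in (3.1). We give one model for each. Blocks of identical P values and adversarial couplings of nulls with alternatives are familiar from worst-case FDR analysis; see Su [16] and Wei [17].

In all three models the alternatives have cdf $t^\xi$, so asymptotic stability and (2.3) hold. At least $m_0/2$ nulls are independent of each other and of all other tests. Hence $\Pr(R(T)>0)\ge1-(1-l)^{m_0/2}\gtrsim1$, and

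$$ERR(T)\gtrsim\min\{1,\rho(T)\}.$$

Each $T$ takes at most two values in $[l,u]$, so by Lemma 2.1(b) it comes from an admissible estimator.

*Model 1.* All tests are independent and $T=u$. Then $\rho(T)\asymp m^{-(1-\xi)b}$.

If $D<10$, this term dominates the other two summands. So assume $D\ge10$, and put

$$k=\min\{\lfloor D/5\rfloor,\lfloor m_0/2\rfloor,\lfloor m_1/2\rfloor\},\qquad n_0=\lfloor m_0/(2k)\rfloor.$$

Then $k\ge2$, $k\asymp D$ and $m_0/4\le n_0k\le m_0/2$. In Models 2 and 3 there are $n_0$ blocks of $k$ nulls. All tests in a block share one P value, and the block values are independent uniforms with minimum $M_0$. The remaining nulls are independent of everything else.

*Model 2.* The alternatives are independent of each other and of the nulls. The index is at most $k$, and independent blocks of identical values are positively orthant dependent.

Let $t=\min\{u,(l^\xi/n_0)^{1/(1+\xi)}\}$. Then $t\ge l$ because $n_0l\le1$. Set $T=t$ if $M_0\le t$, and $T=l$ otherwise. This rule is symmetric, since $M_0\le t$ means almost surely that there is a tie in $[0,t]$.

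Every null block with value at most $t$ is rejected, so $E[V(T)]\ge n_0kt$. Since $T$ is independent of the alternatives,

$$E[S(T)]\le m_1(l^\xi+n_0t^{1+\xi})\le2m_1l^\xi.$$

Therefore $\rho(T)\gtrsim t/l^\xi\asymp\min\{m^{\xi-b},x^{1/(1+\xi)}\}$.

*Model 3.* Divide the alternatives into $n_1=\lfloor m_1/(k+1)\rfloor\asymp n_0$ blocks, with sizes between $k+1$ and $2k+1$. Give these blocks independent values with cdf $t^\xi$ and minimum $M_1$. Put

$$\delta=(1-\xi)b/4,\qquad t=\min\{u,(\delta\log m/n_1)^{1/\xi}\}.$$

Then $t/l^\xi\asymp\min\{m^{\xi-b},(x\log m)^{1/\xi}\}$. If $t<l$, this is $O(l^{1-\xi})$ and Model 1 suffices. So assume $t\ge l$.

Write $q(\alpha)=\Pr(M_0\le\alpha)$ and $p(\alpha)=\Pr(M_1>\alpha)$. For $0<\alpha\le t$, put $s=n_1\alpha^\xi\le\delta\log m$. Then

$$p(\alpha)\ge e^{-2s}\ge m^{-2\delta},\qquad1-p(\alpha)\ge\frac s{1+s},\qquad q(\alpha)\le\frac{n_0}{n_1}u^{1-\xi}s=O(m^{-4\delta})s.$$

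For large $m$ it follows that

$$q(\alpha)\le p(\alpha)[1-p(\alpha)],\qquad0<\alpha\le t.\tag{A.2}$$

In particular $q(t)\le p(t)$. We can therefore couple the indicators of $\{M_0\le t\}$ and $\{M_1>t\}$ so that the first event implies the second. Given the two indicators, draw the null and alternative block vectors independently, each from its conditional law given its own indicator. Both vectors keep their laws. The nulls and the alternatives each have index at most $2k+1$, so by the Cauchy–Schwarz inequality the whole family has index at most $4k+2\le D$.

To check positive orthant dependence, let $J(\alpha)=\Pr(M_0>\alpha,M_1>\alpha)$. For $\alpha\le t$, (A.2) gives $J(\alpha)\ge p(\alpha)-q(\alpha)\ge p(\alpha)^2$. For $\alpha>t$, (A.2) and $p(t)\ge p(\alpha)$ give

$$J(\alpha)=[p(t)-q(t)]\,\frac{1-q(\alpha)}{1-q(t)}\,\frac{p(\alpha)}{p(t)}\ge[1-q(\alpha)]p(\alpha)^2.$$

Every alternative block has at least two members, so $[1-q(\alpha)]p(\alpha)^2$ is at least the product of $\Pr(P_i>\alpha)$ over all tests in blocks. The independent nulls factor out, and the property follows.

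Set $T=t$ if $M_1>t$, and $T=l$ otherwise. This rule is symmetric, since $M_1>t$ means almost surely that no value in $[0,t]$ occurs more than $k$ times. On every outcome $S(T)=S(l)$. By the coupling, every null block with value at most $t$ is rejected. Thus

$$\rho(T)\ge\frac{n_0kt}{m_1l^\xi}\gtrsim\frac t{l^\xi},$$

which completes (a).

*Part* (b). The equivalence is immediate from (3.1). If $\xi>b$ and $x\log m\to\infty$, then $t/l^\xi\to\infty$ in Model 3. Replace the lower value $l$ of $T$ by $\omega l$, for a fixed $\omega>1$. We still have $\rho(T)\to\infty$, and now $\Pr(R(T)>0)\ge1-e^{-\omega\alpha_0\pi_0/2}$. Let $m\to\infty$ and then $\omega\to\infty$.

*Part* (c). Let $\rho_m=m_0u^{1-\xi}/(m_1\psi)$. Independent tests with alternative cdf $\psi t^\xi+(1-\psi)t$ have $ERR(u)\simeq\rho_m$, which gives the lower bound.

For the upper bound, fix $\varepsilon\in(0,1)$ and let $T\in[l,u]$ be arbitrary. The condition on $D$ makes the last two summands in (3.1) $o(u^{1-\xi})$. Theorem 3.1 on $[l,\varepsilon u]$ gives

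$$E[V(\min\{T,\varepsilon u\})]\le[C_\xi\varepsilon^{1-\xi}+o(1)]\,\rho_mE[S(T)].$$

Let $Z_0$ and $Z_1$ be the suprema in Lemma A.1(b) for $V$ and $S$, with $y=\varepsilon u\min\{m_0,m_1\}$. Since $y/D\gtrsim m^{(1-b)\xi^2}$, their expectations decay faster than any power of $m$. By (2.3), $m_0T\le\rho_mm_1H_m(T)$. So on $\{T>\varepsilon u\}$,

$$V(T)\le(1+\varepsilon)m_0T+Z_0\le\frac{1+\varepsilon}{1-\varepsilon}\,\rho_m[S(T)+Z_1]+Z_0.$$

Adding the two cases, and using $E[S(T)]\ge m_1\psi l^\xi$, gives

$$\frac{\rho(T)}{\rho_m}\le\frac{1+\varepsilon}{1-\varepsilon}+C_\xi\varepsilon^{1-\xi}+o(1)$$

uniformly over the class. Let $\varepsilon\to0$.

All upper bounds were proved for $\rho$, and all lower bounds for ERR within the restricted class. The last assertions of the theorem follow from (2.1). □

*Proof of Theorem 3.3.* Toss a fair coin. Given the result, all P values are independent and the nulls are uniform. The alternatives have cdf $G_0$ on heads and $G_1$ on tails. Jensen's inequality gives positive orthant dependence. We choose $G_0$ to make the threshold small and $G_1$ to make it large.

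*Heads.* Fix a small $\eta\in(0,1/4)$. For $\omega>0$, let $\phi(t)$ be the multiple of $(1-t)t^\xi/(\omega+t^\xi)$ with maximum 1. It is strictly concave, and its maximizer $\tau_0$ solves $\tau_0(\omega+\tau_0^\xi)=\xi\omega(1-\tau_0)$. As $\omega\to0$, this equation gives $\tau_0\to0$ and $\omega/\tau_0^\xi\to0$. Hence $\phi(s\tau_0)\to1$ for each $s\in(0,1]$. Fix $\omega$ so that

$$\tau_0<\eta,\qquad\int_0^1[1-\phi(s\tau_0)]\,ds<\eta.$$

Let $G_0(t)=t+\varepsilon\phi(t)$, a strictly increasing cdf for small $\varepsilon>0$. Given heads, the average cdf of all tests tends to $t+\varepsilon'\phi(t)$, where $\varepsilon'=(1-\pi)\varepsilon$. Its inverse $Q$ satisfies $[t-Q(t)]/\varepsilon'=\phi(Q(t))$, which tends uniformly to $\phi(t)$ as $\varepsilon\to0$.

For fixed $\varepsilon$ and any fixed tolerance, $\widetilde Q_m$ is uniformly within that tolerance of $Q$ outside an event of exponentially small conditional probability. This follows from Hoeffding's inequality on a finite grid and uniform continuity of $Q$.

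Put $\Delta=\tau-\widetilde Q_m(\tau)$ and $v(s)=[s\tau-\widetilde Q_m(s\tau)]/\Delta\le1$. Since $\phi$ has a unique maximizer, we can fix $\varepsilon$ so small that, outside an exponentially unlikely event,

$$0<\tau<\eta,\qquad0<\Delta<\eta\tau,\qquad\int_0^1[1-v(s)]\,ds<\eta.\tag{A.3}$$

Assume (A.3). Solving (2.2) gives

$$a\tau^\gamma=\frac\Delta{(1-\tau)(\gamma-1)},\qquad d\tau=\tau-\Delta-a\tau^\gamma.$$

So $\gamma$ is feasible exactly when $\gamma-1\ge\Delta/[(1-\tau)(\tau-\Delta)]$. In particular $\gamma=1+2\eta$ is feasible.

Let $g_\gamma(s)=(s-s^\gamma)/(\gamma-1)$. At the point $s\tau$, the backbone equals $s\tau-\Delta[s+g_\gamma(s)/(1-\tau)]$. Its linear piece does not depend on $\gamma$, so the untruncated $\widehat\gamma$ minimizes

$$L(\gamma)=\int_0^1\left|s+\frac{g_\gamma(s)}{1-\tau}-v(s)\right|ds.$$

We have $0\le g_\gamma(s)\le-s\log s\le1-s$ and $\int_0^1g_\gamma=1/[2(\gamma+1)]$. With (A.3), this gives

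$$\left|L(\gamma)-\frac12+\frac1{2(\gamma+1)}\right|\le2\eta.$$

Any feasible $\gamma$ with $L(\gamma)\le L(1+2\eta)$ therefore satisfies $1/[2(\gamma+1)]\ge1/(4+4\eta)-4\eta$. Hence $\widehat\gamma=1+O(\eta)$, and Lemma 2.1(a) gives $B(\widehat\pi_0,\widehat\gamma)\ge\beta(1/\widehat\gamma)=1-O(\eta)$, with absolute implied constants.

Choose $b'\in(\bar b/\xi,1)$, and take $\eta$ small enough that $B(\widehat\pi_0,\widehat\gamma)\ge b'$ under (A.3). Since $A$ is bounded on $K$ and $S$ is monotone,

$$E[S(\widehat\alpha)\mid\text{heads}]=O(m^{1-\xi b'}).\tag{A.4}$$

*Tails.* Choose $\delta>0$ with $\pi+2\delta<1/\bar\gamma$ and $G_0(t)\ge2t$ on $[0,2\delta]$. Let $G_1$ be a smooth cdf supported on $[\delta,2\delta]$. The alternative marginal $(G_0+G_1)/2$ is then at least $t$, is smooth on $(0,1]$, and is equivalent to a multiple of $t^\xi$ at zero. So the model is asymptotically stable.

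Given tails, $\widetilde Q_m(m_1/m)\le2\delta$, so $\Delta\ge m_1/m-2\delta$. With probability tending to one $\tau<1$, because the largest null P value tends to 1. Since $\tau\ge\Delta$, for large $m$,

$$\frac1\sigma=\frac{1-\tau}{1-\tau+\Delta}\le1-\Delta<\frac1{\bar\gamma}.$$

By Lemma 2.1(a), the truncated estimate is then $(1/\bar\gamma,\bar\gamma)$. Thus, with conditional probability tending to one, $\widehat\alpha$ equals the constant $\bar\alpha=A(1/\bar\gamma,\bar\gamma)m^{-\bar b}$ and $V(\bar\alpha)\ge m_0\bar\alpha/2$. It follows that $E[V(\widehat\alpha)]\gtrsim m^{1-\bar b}$.

On tails $S(\widehat\alpha)=0$ once $u_m<\delta$. Together with (A.4), this gives $\rho(\widehat\alpha)\gtrsim m^{\xi b'-\bar b}\to\infty$. Finally, $\Pr(R(\widehat\alpha)>0)\to1$. On tails this was just shown, and on heads it follows from $m_1G_0(l_m)\to\infty$. Hence $ERR^*\to1$. □

*Proof of Theorem 4.1.* Put $h=m_1\psi$. By Lemma A.1(c), outside an event of probability at most $C\exp(-chl^\xi/D)$ we have $S(t)\ge ht^\xi/4$ throughout $[l,u]$. There we bound each null's contribution by a function of its own P value, in the manner of Benjamini and Yekutieli [2]:

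$$\frac{V(T)}{\max\{R(T),1\}}\le\frac{4V(T)}{hT^\xi}\le\frac4h\sum_{i\text{ null}}P_i^{-\xi}I(P_i\le u).$$

The right side has expectation $4m_0u^{1-\xi}/[h(1-\xi)]$. This proves the bound and the sufficiency of $D_m=o(m^{1-\xi})$.

Conversely, suppose $D_m\gtrsim m^{1-\xi}$ along a subsequence. Take independent nulls. Independently, divide the alternatives into $n=\lceil m_1/\lfloor D_m\rfloor\rceil$ independent blocks of size at most $D_m$, each sharing one value with cdf $t^\xi$. Then $nl_m^\xi=O(1)$, and along the subsequence

$$FDR(l_m)\ge(1-l_m^\xi)^n[1-(1-l_m)^{m_0}]\gtrsim1.\qquad□$$

*Proof of Proposition 4.2.* Lemma A.1(b) with $y=0$ gives

$$|E[N(T_m)]-E[\mu(T_m)]|\le\varepsilon E[\mu(T_m)]+C_\varepsilon D_m.$$

Apply this to $N=V$, with $\mu(t)=m_0t$, and to $N=R$, with $\mu(t)=mF_m(t)\ge m_0t$. Let $m\to\infty$ and then $\varepsilon\to0$. □

*Proof of Proposition 4.3.* If $\pi_0=1$, then $ERR(\widehat\alpha^\circ)=\Pr(\min_iP_i\le\alpha_0/m)$. The union bound and positive orthant dependence give the first two claims. For the last, $\widehat\alpha^\circ\ne\widehat\alpha$ implies $S(l_m)=0$; let $\theta\to-\infty$ in (A.1). □
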